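# Noise growth and identification of marginally stable switched linear systems under feedback switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a switched linear system is marginally stable under arbitrary switching, the Gramian of every switching sequence grows at most linearly in the time $T$. This work asks how fast the state variance can grow when the mode is chosen from the measured state, and what this implies for identification. The growth remains linear if the system has a finite stability horizon. Without one, the upper growth exponent can be any number in $[1,2]$, and for two explicit $3\times3$ modes the largest variance is of exact order $T^{4/3}\ln T$. For irreducible systems on the stability boundary that have a damped mode, this growth determines the optimal estimation error up to logarithmic factors. The optimum is attained by least squares (LS) with a switching strategy that does not know the system. In a three-mode example, the optimal error after $N$ steps is $N^{-2/3}$ up to logarithmic factors, whereas no preplanned switching improves on $N^{-1/2}$.

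## I. INTRODUCTION

The Gramian is the central object in the finite-sample analysis of linear system identification [2], [3]. Shi, Mazhar and De Schutter [1] carry this analysis over to switched systems with a measured deterministic switching signal. Under arbitrary switching, they assume a *stability horizon* $m$, meaning that all products of $m$ modes have spectral norm at most one. They then bound the Gramian by $\mathcal O(T)$, uniformly over the switching sequences. This gives an LS error of order $\sqrt{(\ln N)/N}$ for a regularly visited mode. Rates of the same order are known for Markovian switching [4], [5], and switched nonlinear systems have recently been treated in [6].

One motivation for arbitrary switching in [1] is switching caused by a partition of the state space. Such a signal depends on the noise, so the Gramian is no longer the state covariance. This raises two questions. Does a bound on the Gramian of *every* sequence still control the state? If not, can feedback switching identify the system faster than every preplanned sequence?

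To our knowledge, neither question has been addressed. Input design for stable linear systems [7] improves the constant in the rate $N^{-1/2}$, but not the exponent. Worst-case $\mathcal H_2$ analysis of switched systems, as in [9], concerns deterministic responses. The closest results on growth are those of Protasov and Jungers [10], sharpened by Varney and Morris [11]. They combine an irrational rotation with a projection to obtain noise-free systems whose products grow like $T^{1/3}$. We borrow that device, but here all products are bounded and the growth comes from selecting the noise.

The contributions are the following:

- A finite stability horizon keeps the variance $\mathcal O(T)$ under every feedback strategy (Theorem 3.1).
- Marginal stability alone does not. For a family of systems, the largest variance is determined up to a logarithm, and its exponent is given by Diophantine approximation (Theorem 4.1, Corollary 4.1). A partition into two regions already produces the exponent $4/3$ (Theorem 4.2).
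- For irreducible systems with a damped mode, the optimal estimation error over all strategies and estimators is expressed through this variance, and is attained without knowing the system (Theorems 5.1 and 5.2).

Two further ideas come from elsewhere. The link between smooth norms and martingale growth is classical [12]. The strategy in Section V plans with an estimated model towards uncertain directions, as in [8], and measures its progress by a log-determinant, as in [13].

### Notation

We write $[k]=\{1,\dots,k\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\operatorname{sgn}(0)=1$. The positive constants $c,C$ may change from line to line. They depend on the system, but not on time, on the strategy or on the initial state. The relation $f\asymp g$ means $cg\le f\le Cg$.

## II. PROBLEM FORMULATION

Consider a system with $s$ modes,
$$x_{t+1}=A_{w_t}x_t+e_t,\qquad x_t\in\mathbb R^n, \tag{1}$$
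where the $e_t$ are independent $\mathcal N(0,I)$ vectors, and $x_0=0$ unless stated otherwise.

A *strategy* chooses $w_t$ as a measurable function of $x_0,\dots,x_t$ and of a random seed independent of the noise. For a given system, this means that $w_t$ is measurable with respect to $\mathcal F_t=\sigma(\text{seed},e_0,\dots,e_{t-1})$. The strategy is *open-loop* if it uses only the seed.

The system is *marginally stable* if the products of its modes are bounded. Equivalently [14], there is a norm with $\|A_ix\|\le\|x\|$ for all $i$ and $x$. Throughout, $\|\cdot\|$ denotes such a norm and its induced matrix norm.

**Definition 2.1.** A marginally stable system is *critical* if it is not asymptotically stable under arbitrary switching. It is *irreducible* if its modes have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$. Mode $j$ is *damped* if $\|\cdot\|$ can be chosen with $\|A_j\|<1$.

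Let $A_{(j:k)}=A_{w_j}\cdots A_{w_k}$, with $A_{(j:k)}=I$ for $j<k$. The Gramian of [1] is
$$\Gamma_T=\sum_{i=0}^{T-1}A_{(T-1:T-i)}A_{(T-1:T-i)}^\top .$$
For a marginally stable system, open-loop strategies give $\mathbb E|x_T|^2=\mathbb E\operatorname{tr}\Gamma_T\le CT$. Our first goal is to determine
$$G(T)\triangleq\sup_{\text{strategies}}\mathbb E|x_T|^2,\qquad \gamma\triangleq\limsup_{T\to\infty}\frac{\ln G(T)}{\ln T}.$$

Our second goal is to find the smallest estimation error achievable from $N$ transitions when the strategy can be designed. With $\mathcal T_i=\{t<N:w_t=i\}$, the LS estimator is
$$\hat A_i=\Big(\sum_{t\in\mathcal T_i}x_{t+1}x_t^\top\Big)X_i^\dagger,\qquad X_i=\sum_{t\in\mathcal T_i}x_tx_t^\top .$$
If $X_i$ is invertible, then $\hat A_i-A_i=S_iX_i^{-1}$ with $S_i=\sum_{t\in\mathcal T_i}e_tx_t^\top$.

## III. PRELIMINARY GROWTH BOUNDS

### A. Marginal stability

It is convenient to work with $g(T)\triangleq\sup\mathbb E\|x_T\|$, where the supremum is again over all strategies.

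**Lemma 3.1.** For a marginally stable system, the following hold.

(a) The function $g$ is nondecreasing and subadditive.

(b) For every strategy and every $\lambda\ge0$, $\ \mathbb P\big(\|x_T\|>g(T)+\lambda\sqrt T\big)\le e^{-c\lambda^2}$.

(c) If the system is critical, then $G(T)\asymp g(T)^2$ and $cT\le G(T)\le CT^2$. Moreover, from every initial state some strategy achieves $\mathbb P\big(|x_T|^2\ge cG(T)\big)\ge c$.

*Proof.* Let $V_0(x)=\|x\|$ and $V_{T+1}(x)=\max_i\mathbb E V_T(A_ix+e_0)$. By induction, $V_T$ is convex, even and $1$-Lipschitz for $\|\cdot\|$. Dynamic programming gives $V_T(0)=g(T)$, so
$$g(T)\le V_T(x)\le g(T)+\|x\|. \tag{2}$$
Under an optimal strategy, $g(T+T')=\mathbb EV_T(x_{T'})$. Hence (2) implies (a).

Put $D_t=V_{T-t-1}(x_{t+1})-\mathbb E[V_{T-t-1}(x_{t+1})\mid\mathcal F_t]$. Every strategy satisfies
$$\|x_T\|\le V_T(x_0)+\sum_{t<T}D_t, \tag{3}$$
with equality for the optimal one. Gaussian concentration for Lipschitz functions gives $\mathbb E[e^{\lambda D_t}\mid\mathcal F_t]\le e^{C\lambda^2}$ for all real $\lambda$, which proves (b).

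A critical system has, for every $T$, a product of length $T$ and norm one, since otherwise all products would decay exponentially. Every left factor of this product also has norm one. The corresponding sequence has $\operatorname{tr}\Gamma_T\ge cT$ and a Gaussian state, so $g(T)\ge c\sqrt T$. Together with (a) and (b), this gives the bounds on $G$.

Finally, (2) and (3) show that the optimal strategy from $x_0$ has $\mathbb E\|x_T\|=V_T(x_0)\ge g(T)$ and $\mathbb E\|x_T\|^2\le V_T(x_0)^2+CT\le CV_T(x_0)^2$. The Paley–Zygmund inequality completes (c). ∎

### B. Finite stability horizon

Under the hypothesis used in [1], linear growth survives feedback.

**Theorem 3.1.** Suppose that all products of $m$ modes have spectral norm at most one. Let $\bar\Gamma_m$ be the maximum of $\lambda_{\max}(\Gamma_m)$ over all switching sequences. Then $G(T)\le n\bar\Gamma_mT$.

*Proof.* Consider the worst-case Gramian form
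$$W(v)=\max_{i_1,\dots,i_{m-1}}\ \sum_{j=0}^{m-1}\big|(A_{i_1}\cdots A_{i_j})^\top v\big|^2 .$$
In $W(A_i^\top v)$, the last summand involves $m$ modes and is at most $|v|^2$. Thus $W(A_i^\top v)\le W(v)$. Also, $W(v)\le\bar\Gamma_m|v|^2$. Therefore $\Phi(x)=\max_v\{2v^\top x-W(v)\}$ satisfies
$$\Phi(A_ix)\le\Phi(x),\qquad \Phi(x)\ge|x|^2/\bar\Gamma_m .$$

The function $W(v)-|v|^2$ is convex. Hence the maximizer $v_x$ is unique, and $2v^\top x-W(v)\le\Phi(x)-|v-v_x|^2$ for all $v$. Adding $2v^\top e$ and maximizing over $v$ gives
$$\Phi(x+e)\le\Phi(x)+2v_x^\top e+|e|^2 .$$
With $x=A_{w_t}x_t$ and $e=e_t$, we obtain $\mathbb E\Phi(x_{t+1})\le\mathbb E\Phi(x_t)+n$. Since $\Phi(0)=0$, the bound follows. ∎

## IV. GROWTH OF THE STATE WITHOUT A STABILITY HORIZON

### A. Rotations and one selecting mode

Let $U_1,\dots,U_k$ be orthogonal matrices of size $n-1$, and let $u\in\mathbb R^{n-1}$ be a unit vector. Consider the modes
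$$A_0=\begin{bmatrix}uu^\top&u\\0&0\end{bmatrix},\qquad A_j=\begin{bmatrix}U_j&0\\0&0\end{bmatrix},\quad j\in[k]. \tag{4}$$
Write $x=(z,y)$ with $y\in\mathbb R$. No mode increases $\|x\|=|z|+|y|$, and the powers of $A_1$ do not decay. Thus the system is critical, and $\lambda_{\max}(\Gamma_T)\le2T$ for every switching sequence.

Let $\ell(q)$ be the minimum of $1-|u^\top Pu|$ over all products $P$ of at least one and at most $q$ of the matrices $U_j$. With $1/0=\infty$, define
$$\Psi(T)\triangleq\max_{q\in[T]}\ \min\{T/q,\ 1/\ell(q)\}\ \ge 1 .$$

This quantity reflects a trade-off. Mode $0$ adds the latest noise sample $y$ to the state. A strategy can reject an unfavorable sample by rotating, but it must then return to the axis $\mathbb Ru$. A return within $q$ steps costs at least a fraction $\ell(q)$ of the state.

**Theorem 4.1.** For the system (4), all $T\ge2$ and all $q\in[T]$,
$$c\ln(q+1)\,\min\{T/q,\ 1/\ell(q)\}^2\ \le\ G(T)\ \le\ C\big(T+\Psi(T)^2\big)\ln T .$$
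In particular, $G(T)$ is of order $T+\Psi(T)^2$ up to a factor $\ln T$.

*Proof.* Write $e_t=(\zeta_t,\eta_t)$, $a_t=u^\top z_t$, $z_t^\perp=z_t-a_tu$ and $r_t=|z_t|$. Then $y_{t+1}=\eta_t$ and $z_{t+1}=v_t+\zeta_t$, where $v_t=(a_t+y_t)u$ if $w_t=0$, and $v_t=U_{w_t}z_t$ otherwise.

*Lower bound.* Since $G(T)\ge cT$, we may assume $q\le T/4$ and $\ell\triangleq\ell(q)\le1/2$. Let $P$ attain $\ell(q)$. Put $p=1/(q+1)$, and choose $\vartheta\ge0$ with $\mathbb P(\eta_0<-\vartheta)=p$.

Let $J=\lfloor(T-1)/(2q)\rfloor\ge T/(8q)$. Use mode $0$ for the first $T-2qJ\ge1$ steps, and split the remaining time into $J$ blocks of length $2q$. In a block starting at $t_0$, set $\epsilon=\operatorname{sgn}(a_{t_0})$ and proceed as follows.

1. Use mode $0$ as long as $\epsilon y_t\ge-\vartheta$, for at most $q$ steps. Let $B$ be the number of these steps.
2. If $B<q$, apply the modes that form $P$.
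3. Use mode $0$ for the rest of the block, which contains at least one step.

The step before the block uses mode $0$. Hence $z_{t_0}^\perp$ is centered and independent of $(a_{t_0},B)$. The $\zeta_t$ within the block and the unexamined $y_t$ are also centered given $(a_{t_0},B)$. Each of the $B$ accepted values $\epsilon y_t$ has conditional mean $\varphi(\vartheta)/(1-p)$, where $\varphi$ is the standard normal density. Since $|u^\top Pu|=1-\ell$, Jensen's inequality gives
$$\mathbb E\big[|a_{t_0+2q}|\ \big|\ a_{t_0},B\big]\ge(1-\ell)\big(|a_{t_0}|+B\varphi(\vartheta)\big).$$

We have $\mathbb EB\ge q(1-p)^q\ge q/e$ and $\varphi(\vartheta)=p\,\mathbb E[\eta_0\mid\eta_0>\vartheta]\ge cp\sqrt{\ln(1/p)}$. Therefore
$$\mathbb E|a_{t_0+2q}|\ge(1-\ell)\,\mathbb E|a_{t_0}|+c\sqrt{\ln(q+1)} .$$
Iterating, and using $\sum_{j<J}(1-\ell)^j\ge c\min\{J,1/\ell\}$, proves the lower bound.

*Upper bound.* Fix a strategy and write $\Psi=\Psi(T)$. Set $U_0=I$ and $Q_t=U_{w_t}\cdots U_{w_0}$. Consider the four sequences
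$$\eta_t,\qquad Q_t^\top\zeta_t,\qquad \mu_t=v_t^\top\zeta_t/|v_t|,\qquad \nu_t=\mathbf 1\{w_{t-1}=0\}\operatorname{sgn}(a_t)\,y_t ,$$
with $\mu_t=0$ if $v_t=0$, and $\nu_0=0$. Each is a sub-Gaussian martingale difference sequence. For $\nu_t$, this holds because $y_t$ is independent of $\mathcal F_{t-1}$ and $\zeta_{t-1}$.

Let $\Lambda=C\sqrt{\ln T}$ with $C$ large. By a union bound, with probability at least $1-T^{-4}$, every sum of $j$ consecutive terms of any of these sequences before time $T$ has norm at most $\Lambda\sqrt j$. We show that on this event $r_T\le2R$, where
$$R=64\Lambda(\Psi+\sqrt T).$$

Suppose $r_T\ge R$, and let $\sigma\ge1$ be the smallest time such that $r_t\ge R$ on $[\sigma,T]$. Then $r_\sigma\le R+2\Lambda$. For $\sigma\le t<T$ we have $|v_t|\ge R/2$, so $r_{t+1}\le|v_t|+\mu_t+\Lambda^2/R$. Equivalently,
$$r_{t+1}-r_t\le\mu_t+\nu_t+\Lambda^2/R+\delta_t,\qquad \delta_t\triangleq|v_t|-r_t-\nu_t . \tag{5}$$
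There are four cases.

- If $w_{t-1}\ne0$ and $w_t\ne0$, then $\delta_t=0$.
- If $w_{t-1}=w_t=0$, then $|a_t|\ge R-\Lambda\ge|y_t|$, so $\delta_t=|a_t|-r_t\le0$.
- At a *departure*, where $w_{t-1}=0\ne w_t$, we have $\delta_t\le\Lambda$.
- At a *return*, where $w_{t-1}\ne0=w_t$, we have $\delta_t\le\Lambda-(r_t-|a_t|)$.

Within $[\sigma,T)$, pair each departure $t_1$ with the next return $t_2$. At most two such times remain unpaired. At most $\Psi$ pairs have $t_2-t_1\ge T/\Psi$, and each contributes at most $2\Lambda$ to $\sum\delta_t$.

Now take a pair with $q=t_2-t_1<T/\Psi$. The definition of $\Psi$ forces $\ell(q)\ge1/\Psi$. We have $v_{t_1-1}=\alpha u$ with $|\alpha|\ge R/2$, and
$$z_{t_2}=\alpha Pu+\xi,\qquad \xi=Q_{t_2-1}\sum_{t=t_1-1}^{t_2-1}Q_t^\top\zeta_t ,$$
where $P$ is a product of $q$ of the matrices $U_1,\dots,U_k$. Here $|\xi|\le\Lambda\sqrt{2T/\Psi}\le|\alpha|/(2\sqrt\Psi)$, while $1-(u^\top Pu)^2\ge1/\Psi$. Thus $|z_{t_2}^\perp|\ge|\alpha|/(2\sqrt\Psi)$ and $r_{t_2}\le2|\alpha|$, which yields
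$$r_{t_2}-|a_{t_2}|=\frac{|z_{t_2}^\perp|^2}{r_{t_2}+|a_{t_2}|}\ge\frac{|\alpha|}{16\Psi}\ge2\Lambda .$$
Such a pair therefore has $\delta_{t_1}+\delta_{t_2}\le0$.

Summing (5) gives
$$r_T\le R+4\Lambda+2\Lambda\sqrt T+\Lambda^2T/R+2\Lambda\Psi\le2R .$$
Also $|y_T|\le\Lambda$. Since $\mathbb E|x_T|^4\le CT^4$, the complementary event contributes at most $C$ to $\mathbb E|x_T|^2$. ∎

### B. The possible exponents

For $\Theta\in\mathbb R^{d\times k}$, let $n=2d+1$ and $u=(1,0,\dots,1,0)^\top/\sqrt d$. Let $U_j$ be block diagonal, with planar rotations through $\pi\Theta_{1j},\dots,\pi\Theta_{dj}$. The simplest case, $d=k=1$ and $\Theta=\theta$, is
$$A_0=\begin{bmatrix}1&0&1\\0&0&0\\0&0&0\end{bmatrix},\qquad A_1=\begin{bmatrix}\cos\pi\theta&-\sin\pi\theta&0\\ \sin\pi\theta&\cos\pi\theta&0\\0&0&0\end{bmatrix}. \tag{6}$$

Let $\langle\cdot\rangle$ denote the distance to $\mathbb Z^d$. We use two classical facts.

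First, for $k=1$, let $\omega(\Theta)$ be the supremum of all $\omega$ such that $\langle q\Theta\rangle\le q^{-\omega}$ for infinitely many positive integers $q$. This exponent takes every value in $[1/d,\infty]$ [16].

Second, for all $d,k$ there is a *badly approximable* $\Theta$, meaning that $\langle\Theta h\rangle\ge c|h|^{-k/d}$ for all nonzero $h\in\mathbb Z^k$. An example with $d=k=1$ is $\sqrt2$. By transference, every such $\Theta$ also satisfies
$$\min_{h\in[L]^k}\langle\Theta h-\phi\rangle\le CL^{-k/d}\qquad\text{for all }\phi\in\mathbb R^d\text{ and integers }L\ge1; \tag{7}$$
see [15, Chapters I and V].

**Corollary 4.1.**

(a) If $k=1$ and $\omega=\omega(\Theta)$, then
$$\gamma=\max\Big\{1,\ \frac{4\omega}{2\omega+1}\Big\},$$
with $\gamma=2$ for $\omega=\infty$. Hence two modes realize every $\gamma\in[4/3,2]$ in dimension three, and every $\gamma\in[1,2]$ in dimension five.

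(b) If $\Theta$ is badly approximable and $d\le2k$, then $G(T)\asymp T^{4k/(2k+d)}\ln T$ for $T\ge2$. Every rational exponent in $[1,2)$ has this form. In particular, (6) with $\theta=\sqrt2$ has $G(T)\asymp T^{4/3}\ln T$.

(c) If $\theta$ in (6) is rational, then $G(T)\asymp T^2$.

*Proof.* If $P$ contains $h_j$ factors $U_j$, then $u^\top Pu=\frac1d\sum_i\cos\big(\pi(\Theta h)_i\big)$. Consequently,
$$1-|u^\top Pu|\ge c\langle\Theta h\rangle^2,\qquad 1-|u^\top P^2u|\le C\langle\Theta h\rangle^2. \tag{8}$$

For (a), if $\omega'>\omega$, then (8) gives $\ell(q)\ge c_{\omega'}q^{-2\omega'}$, and so $\Psi(T)\le C_{\omega'}T^{2\omega'/(2\omega'+1)}$. If $0<\omega'<\omega$, then $\ell(2q)\le Cq^{-2\omega'}$ for infinitely many $q$. At $T=\lceil2q^{1+2\omega'}\rceil$, this gives $\Psi(T)\ge cT^{2\omega'/(2\omega'+1)}$. Apply Theorem 4.1 and let $\omega'\to\omega$.

For (b), (7) and (8) give $\ell(q)\asymp q^{-2k/d}$, so $\Psi(T)\asymp T^{2k/(2k+d)}$. Apply Theorem 4.1 with $q=\lceil T^{d/(2k+d)}\rceil$.

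For (c), $\ell(q)=0$ for some fixed $q$, and the upper bound is in Lemma 3.1(c). ∎

### C. Switching caused by a state-space partition

The strategy in Theorem 4.1 uses a clock and knows the horizon. Neither is needed to reach the exponent $4/3$.

**Theorem 4.2.** In (6), let $\theta$ be badly approximable. Set $w_t=0$ if $|A_0x_t|\ge|A_1x_t|$, and $w_t=1$ otherwise. Then $\mathbb E|x_T|^2\ge cT^{4/3}$.

*Proof.* In the notation of Theorem 4.1, $\mathbb E[r_{t+1}\mid\mathcal F_t]\ge|v_t|=\max\{r_t,|a_t+y_t|\}$. Call $t\ge1$ *aligned* if $r_t-|a_t|\le C_1$, where $C_1$ is a large constant. Since $y_t$ is standard normal and independent of $z_t$,
$$\mathbb Er_{t+1}\ge\mathbb Er_t+c\,\mathbb P(t\text{ is aligned}). \tag{9}$$

Condition on $\mathcal F_t$. By (7), there is an integer $1\le j\le C\sqrt{1+r_t}$ with $|(U_1^jz_t)^\perp|\le\sqrt{r_t}$. Let $z'$ be the value that $z_{t+j}$ would take if mode $1$ were used throughout $[t,t+j)$. With probability at least $3/4$, we have $|z'-U_1^jz_t|\le C(1+r_t)^{1/4}$, and then
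$$|z'|-|u^\top z'|\le\min\big\{|z'^\perp|,\ |z'^\perp|^2/|z'|\big\}\le C_1 .$$
If instead mode $0$ is first used at some $\tau\in[t,t+j)$, then $\tau+1$ is aligned unless $|\zeta_\tau|>C_1$. This exception has probability at most $1/4$. Hence $(t,t+j]$ contains an aligned time with conditional probability at least $1/2$.

We may assume that $T$ is large and $\mathbb Er_T\le T^{2/3}$. By (9) and Markov's inequality, $\mathbb P(r_t\le2T^{2/3})\ge1/2$ for all $t\le T$. Thus every subinterval of $[1,T)$ of length $\lceil CT^{1/3}\rceil$ contains an aligned time with probability at least $1/4$. Summing (9) gives $\mathbb Er_T\ge cT^{2/3}$. ∎

**Remark 4.1.** The effect persists near the stability boundary. Perturb each mode by at most $\varepsilon\le1/(4T)$ in $\|\cdot\|$, and let $x'_t$ be the perturbed state under the same noise and modes. Then $\|x'_t-x_t\|\le\varepsilon\sum_{i<t}\|x'_i\|$. This gives $\max_{t\le T}\mathbb E\|x'_t\|\le\frac43g(T)$ and $\mathbb E\|x'_T-x_T\|\le\frac13g(T)$. For example, multiply the modes (6), with $\theta=\sqrt2$, by $1-\varepsilon$. The result is exponentially stable and all its Gramians have norm at most $C/\varepsilon$. For small $\varepsilon$, feedback nevertheless reaches a variance of at least $c\,\varepsilon^{-4/3}\ln(1/\varepsilon)$. ■

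## V. ESTIMATION ERROR WITH FEEDBACK SWITCHING

A large state is informative, but applying a damped mode reduces it. An experiment of length $N$ can build up a state for $T$ steps, spend it, and repeat this $N/T$ times. This suggests the quantity
$$H(N)\triangleq N\max_{T\in[N]}\frac{G(T)}{T}.$$
For a critical system, $\limsup_N\ln H(N)/\ln N=\gamma$. In Corollary 4.1(b) and (c), $H\asymp G$. We show that $H(N)^{-1/2}$ is the optimal error up to logarithmic factors.

### A. Lower bound

**Lemma 5.1.** Consider a critical system with a damped mode $j$, and let $G_0$ be the function $G$ of the system without that mode. For $N\ge2$:

(a) $G_0(N)\le G(N)\le C\big(G_0(N)+N\ln N\big)$.

(b) Every strategy satisfies $\mathbb E\operatorname{tr}X_j\le C\big(H(N)+N\ln N\big)$.

(c) Every open-loop strategy satisfies $\mathbb E\operatorname{tr}X_j\le CN$.

*Proof.* Let $\kappa=\|A_j\|<1$, and let $g_0$ be the function $g$ of the reduced system. The first inequality in (a) is immediate.

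For $t'<t\le N$, let $\xi(t',t)$ be the state at time $t$ of a copy started from zero at time $t'$. The copy uses the same noise and modes, except that $j$ is replaced by some other fixed mode. Given $\mathcal F_{t'}$, this is the reduced system under a valid strategy. By Lemma 3.1(b) and a union bound, there is a random $Z\ge0$ with $\mathbb EZ^2\le C\ln N$ such that
$$\|\xi(t',t)\|\le g_0(t-t')+Z\sqrt{t-t'}\qquad\text{for all }t'<t\le N .$$

List $\mathcal T_j\cup\{0,N\}$ as $t_0<t_1<\cdots$, and put $\Delta_l=t_{l+1}-t_l$. Mode $j$ does not occur strictly between $t_l$ and $t_{l+1}$, and $x_{t_0}=0$. Therefore
$$\|x_{t_{l+1}}\|\le\kappa\|x_{t_l}\|+g_0(\Delta_l)+Z\sqrt{\Delta_l}.$$
It follows that $\|x_N\|\le(g_0(N)+Z\sqrt N)/(1-\kappa)$, which proves (a). Young's convolution inequality also gives
$$\sum_l\|x_{t_l}\|^2\le\frac{2}{(1-\kappa)^2}\sum_l\big(g_0(\Delta_l)^2+Z^2\Delta_l\big).$$
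Since $g_0(\Delta)^2\le CG(\Delta)\le C\Delta H(N)/N$ and $\sum_l\Delta_l=N$, (b) follows.

For (c), fix the sequence. Then $\mathbb E\operatorname{tr}X_j=\sum_{i<N}\sum_{t\in\mathcal T_j,\,t>i}\|A_{(t-1:i+1)}\|_F^2$. The $l$-th term of the inner sum contains $l-1$ factors $A_j$, so it is at most $C\kappa^{2(l-1)}$. ∎

**Theorem 5.1.** Consider a critical system with a damped mode $j$, and let $N\ge2$ and
$$\varepsilon=c\big(H(N)+N\ln N\big)^{-1/2}.$$
Replacing $A_j$ by $A_j+2\varepsilon I$ gives a second marginally stable system. For every strategy and every estimator, on at least one of these two systems, the spectral-norm error in mode $j$ is at least $\varepsilon$ with probability at least $1/4$. For open-loop strategies, the same holds with $\varepsilon=cN^{-1/2}$.

*Proof.* For small $c$ we have $\|A_j+2\varepsilon I\|\le(1+\kappa)/2<1$. The Kullback–Leibler divergence between the two laws of the data is $2\varepsilon^2\,\mathbb E\operatorname{tr}X_j$, with the expectation under the original system. By Lemma 5.1 it is at most $1/2$. Pinsker's inequality then bounds the total variation distance by $1/2$. No estimate is at distance less than $\varepsilon$ from both matrices, so the two failure probabilities sum to at least $1/2$. ∎

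With a finite stability horizon, Theorem 3.1 gives $H(N)\asymp N$. For a damped mode, the rate of [1] is then optimal up to logarithmic factors, even among feedback strategies.

### B. A strategy that does not know the system

We first show that a known system can be excited at the level $H$ in any prescribed direction.

**Lemma 5.2.** For a critical irreducible system there is $c_0>0$ with the following property. For every $L>n$, initial state, mode $i$ and unit vector $v$, some strategy achieves
$$\mathbb P\Big(\sum_{t<L,\ w_t=i}(v^\top x_t)^2\ge c_0H(L-n)\Big)\ge c_0 .$$

*Proof.* For $x\ne0$, the span of the vectors $Px$, over products $P$ of at most $l$ modes, grows strictly with $l$ until it is invariant. Here the empty product is allowed. By irreducibility, the span is $\mathbb R^n$ for $l=n-1$. Compactness then gives
$$\max_{P\text{ of length}\le n-1}|v^\top Px|\ge c|x| \tag{10}$$
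for all $x$ and all unit $v$.

Let $T$ attain the maximum in $H(L-n)$, and run $J=\lfloor L/(T+n)\rfloor\ge cL/T$ rounds. In each round, follow Lemma 3.1(c) for $T$ steps, apply a maximizing product from (10), and then apply mode $i$.

The noise added during the product is conditionally symmetric. So, with conditional probability at least some $c_1>0$, the round contributes at least $cG(T)$ to the sum. The number of such rounds is at most $J$ and has mean at least $c_1J$. It is therefore at least $c_1J/2$ with probability at least $c_1/2$. Finally, $JG(T)\ge cH(L-n)$. ∎

The following strategy depends only on $n$, $s$ and $N$. Put
$$\beta=(\ln N)^{3/2},\qquad K=\lceil(\ln N)^3\rceil,\qquad L=\lfloor N/K\rfloor ,$$
and run $K$ episodes of length $L$. Any leftover steps are arbitrary.

At the start of an episode, use the earlier data to compute $M_i=I+X_i$ and the regularized estimates $\tilde A_i=\big(\sum_{w_t=i}x_{t+1}x_t^\top\big)M_i^{-1}$. Keep these fixed during the episode. Switch so as to maximize, *under the estimated model*, the probability of
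$$\mathcal E=\Big\{\sum_{t\text{ in the episode}}x_t^\top M_{w_t}^{-1}x_t>1/\beta\Big\}.$$
Since the horizon and the set of modes are finite, backward induction provides a measurable maximizer.

**Theorem 5.2.** For every critical irreducible system and all sufficiently large $N$, this strategy and the LS estimator satisfy, with probability at least $1-1/N$,
$$\max_i\|\hat A_i-A_i\|_2\le\frac{C(\ln N)^3}{\sqrt{H(N)}} .$$

*Proof.* Let $S_i(t)$, $M_i(t)$ and $\tilde A_i(t)$ be formed from the first $t$ transitions. By [13, Theorem 1], for each row $\mathsf s(t)$ of $S_i(t)$, with probability at least $1-\delta$,
$$\mathsf s(t)M_i(t)^{-1}\mathsf s(t)^\top\le\ln\det M_i(t)+2\ln(1/\delta)\qquad\text{for all }t .$$
Take $\delta=N^{-2}$. Markov's inequality gives $\sum_{t<N}|x_t|^2\le N^5$ with probability at least $1-CN^{-2}$. Moreover, $\tilde A_i-A_i=(S_i-A_i)M_i^{-1}$. For large $N$, there is thus an event $\Omega$ of probability at least $1-1/(2N)$ on which $\sum_i\ln\det M_i(N)\le C\ln N$ and
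$$\|S_i(t)M_i(t)^{-1/2}\|_2^2\le\beta,\qquad \|(\tilde A_i(t)-A_i)M_i(t)^{1/2}\|_2^2\le\beta \tag{11}$$
for all $i$ and all $t\le N$.

Call an episode *promising* if, at its start, (11) holds for all $i$ and $\lambda_{\min}(M_i)<c_0\beta H(L-n)$ for some $i$. Condition on the past at the start of such an episode, and fix any strategy for it. Let $\mathbb P_1,\mathbb P_2$ be the laws under the true and the estimated model, in either order.

Let $\tau$ be the first time at which the running sum in $\mathcal E$ exceeds $1/\beta$, or the last step if it never does. The event $\mathcal E$ is determined at time $\tau$. By (11), the transitions of the episode before $\tau$ satisfy
$$\sum_{t<\tau}\big|(\tilde A_{w_t}-A_{w_t})x_t\big|^2\le1 .$$
The Gaussian likelihood ratio stopped at $\tau$ therefore has second moment at most $e$. By the Cauchy–Schwarz inequality,
$$\mathbb P_1(\mathcal E)^2\le e\,\mathbb P_2(\mathcal E). \tag{12}$$

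Apply Lemma 5.2 with an eigenvector for $\lambda_{\min}(M_i)$. It provides a strategy under which $\mathcal E$ has true probability at least $c_0$. By (12), its probability in the estimated model is at least $c_0^2/e$. The strategy actually used does at least as well in that model. Applying (12) again, its true probability of $\mathcal E$ is at least $p_0=c_0^4/e^3$.

By Azuma's inequality, except with probability $e^{-cK}\le1/(2N)$, at least $p_0K/2$ episodes either realize $\mathcal E$ or are not promising. Since $\det(I+Y)\ge1+\operatorname{tr}Y$ for positive semidefinite $Y$, each occurrence of $\mathcal E$ increases $\sum_i\ln\det M_i$ by at least $\ln(1+1/\beta)$. On $\Omega$, this can happen at most $C\beta\ln N<p_0K/2$ times.

Hence, with probability at least $1-1/N$, $\Omega$ holds and some episode is not promising. Then $\lambda_{\min}(M_i(N))\ge c_0\beta H(L-n)\ge2$ for every $i$, and (11) gives
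$$\|S_iX_i^{-1}\|_2\le2\sqrt{\beta/\lambda_{\min}(M_i(N))}\le CH(L-n)^{-1/2}.$$

Finally, Lemma 3.1 gives $G(T)\le C(T/T')^2G(T')$ for $T\ge T'$. Taking $T'=L-n$, and splitting the maximum in $H(N)$ at $T'$, yields $H(N)\le CK^2H(L-n)$. ∎

**Remark 5.1.** The constants in Theorem 5.2 depend only on $n$, $s$, the norm $\|\cdot\|$ and the constant in (10). By Lemma 5.1(a), the two systems in Theorem 5.1 have the same $H(N)$ up to a factor $C\ln N$. For large $N$, the upper bound thus holds for both at once, up to logarithmic factors. Some condition such as damping is needed for the lower bound, since a single rotation is identified at a rate close to $1/N$ [2]. ■

### C. The possible rates

Choose an orthonormal basis of $\mathbb R^n$ that starts with $(u,0)$ and ends with $(0,1)$, and let $\Pi$ permute it cyclically.

**Corollary 5.1.** Add the mode $\Pi/2$ to any system of Section IV-B. Up to logarithmic factors, the optimal error for estimating all modes is $H(N)^{-1/2}$ with feedback switching and $N^{-1/2}$ with open-loop switching. The conclusions of Corollary 4.1 remain valid for the enlarged system. Consequently, for every rational $\alpha\in[1/2,1]$, some marginally stable system has the optimal error $N^{-\alpha}$ up to logarithmic factors. For (6) with $\theta=\sqrt2$, the exponent is $\alpha=2/3$.

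*Proof.* Since $|x|\le\|x\|\le\sqrt2|x|$, we have $\|\Pi/2\|\le1/\sqrt2$. The enlarged system is thus critical, and the new mode is damped.

In the chosen basis, $A_0x$ is the first basis vector times the sum of the first and last coordinates of $x$. If $A_0\Pi^lx=0$ for all $l$, then cyclically adjacent coordinates of $x$ sum to zero. As $n$ is odd, this forces $x=0$. Every nonzero invariant subspace therefore contains the first basis vector, and hence the whole basis. So the system is irreducible.

Theorems 5.1 and 5.2 now apply, and Lemma 5.1(a) preserves the growth rates in Corollary 4.1. The open-loop rate is attained up to a logarithmic factor by cycling through the modes, by [1, Theorem 3.1] and $\operatorname{tr}\Gamma_T\le CT$. ∎

## VI. CONCLUSIONS

A linear bound on the Gramian of every switching sequence does not give a linear bound on the variance under feedback switching. Linear growth is guaranteed by a finite stability horizon, while marginal stability alone allows every upper exponent in $[1,2]$. For critical irreducible systems with a damped mode, the additional growth translates into faster identification, and no prior model is needed to exploit it.

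The analysis assumes Gaussian noise, the estimation bounds match only up to logarithmic factors, and no claim is made about the computational cost of the strategy. It remains open whether $\ln G(T)/\ln T$ can converge to an irrational number, and whether exponents strictly between $1$ and $2$ occur in the plane.
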